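\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amssymb, hyperref, anysize}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\title{The cost of least squares estimation for the elementary chirp model: tight bounds under the strong exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares estimator of the frequency rate of an elementary chirp is computed by searching about $N^2$ grid points, where $N$ is the sample size. We prove that this cost cannot be avoided under the strong exponential time hypothesis (SETH). For no $\delta>0$ does an algorithm running in time $O(N^{2-\delta})$ maximize the periodogram-type function of every data vector, even to within a factor $\exp((\log N)^{1/5})$. We also determine how the cost depends on the signal-to-noise ratio $N^{-s+o(1)}$, $0<s\le1$. We give an algorithm that detects the chirp and locates its rate to within $2/N^2$ in time $N^{2s+o(1)}$, for any noise of bounded power whose periodogram-type function stays well below the signal peak. Under SETH the exponent $2s$ cannot be lowered, even if the noise is white Gaussian plus a deterministic perturbation of vanishing power and negligible periodogram. For this class of noise, and under SETH, near-linear time is therefore possible exactly when $s\le1/2$, although least squares locates the rate for all $s<1$. The lower bound does not cover unperturbed i.i.d.\ noise. Under SETH we also obtain a tight worst-case bound for phases $\beta t^\nu$, and a quadratic worst-case lower bound for high-accuracy least squares in the usual two-parameter chirp model.
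\end{abstract}

\noindent\textit{\textbf{Index Terms-}} Chirp model, least squares, frequency rate, initial values, computational complexity, strong exponential time hypothesis, sparse Fourier transform.

\section{Introduction}

Consider the one-component elementary chirp model
\begin{equation}\label{model}
y(t)=A^0e(\beta^0t^2)+\epsilon(t);\qquad t=1,\dots,N,
\end{equation}
where $e(x)=e^{2\pi ix}$, the amplitude $A^0$ is complex, and the frequency rate $\beta^0$ is a real number modulo one. For $x\in\mathbb{C}^N$ put
\begin{equation}\label{defF}
\|x\|^2=\frac1N\sum_{t=1}^N|x(t)|^2,\qquad F_x(\beta)=\frac1N\sum_{t=1}^Nx(t)e(-\beta t^2).
\end{equation}
After the amplitude is eliminated, the residual sum of squares equals $N(\|y\|^2-|F_y(\beta)|^2)$. So the least squares estimator (LSE) of $\beta^0$ maximizes the periodogram-type function $I_y(\beta)=N|F_y(\beta)|^2$. Every step of the sequential procedure for several components is a maximization of this kind.

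Mittal, Grover, Kundu and Mitra \cite{mittal} studied the asymptotic distribution of the LSE for this model, and identified the choice of an initial value as the main practical difficulty. The peaks of $I_y$ have width of order $N^{-2}$, so their search uses $N^2$ grid points. They compared it with dechirping, which uses $N$ points, and observed a trade-off between computing time and statistical efficiency. For a sinusoid there is no such trade-off, because a fast Fourier transform (FFT) of length $O(N)$ initializes the LSE \cite{rife}. This raises two questions. Is the quadratic cost of the LSE necessary? And how weak can a chirp be before fast estimation becomes impossible?

Much work has gone into reducing the search for chirp parameters. It includes fast implementations of maximum likelihood \cite{abatzoglou,jenet}, phase unwrapping \cite{djuric}, lagged products \cite{peleg,applebaum} and the cubic phase function \cite{oshea}. See \cite{wei} for a recent threshold analysis of a coarse search followed by interpolation. These works analyze particular algorithms. We are not aware of an earlier superlinear lower bound for chirp estimation that applies to all algorithms.

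In this paper we answer both questions under the strong exponential time hypothesis (SETH) \cite{ip}, the first for arbitrary data and the second for a slightly enlarged noise model. We show that maximizing $I_y$ for every $y$, even very roughly, takes time $N^{2-o(1)}$. At signal-to-noise ratio (SNR) $\rho=N^{-s+o(1)}$, we show that the exponent of the time needed to detect the chirp, or to find an initial value within $2/N^2$ of $\beta^0$, is exactly $2s$. The upper bound is unconditional. It needs only that the noise has bounded power and that $I_\epsilon$ stays well below the signal peak. The lower bound holds for white Gaussian noise plus a deterministic perturbation whose power and periodogram are negligible. For such noise the statistical threshold is near $\rho=N^{-1}$, while the threshold for near-linear time is $\rho=N^{-1/2+o(1)}$. The perturbation is essential to our proof, and we do not prove a lower bound for purely i.i.d.\ noise.

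Both bounds rest on the arithmetic of squares. For the algorithm, we use that a Fourier coefficient of $I_y$ involves only the solutions of $t^2-t'^2=l$, which are found by factoring $l$. This gives fast access to the difference coarray (cf.\ \cite{pal}) of the squares, to which we apply a sparse Fourier transform \cite{gms,hikp}. For the lower bound, we encode the assignments of a Boolean formula as frequency rates by the Chinese remainder theorem. This idea is due to Plaisted \cite{plaisted}, who used it for sparse polynomials with unrestricted exponents. The new point is to use only the exponents $1,4,\dots,N^2$ and still encode almost $2\log_2N$ variables, which is what makes the bound tight. The gap between satisfiable and unsatisfiable formulas comes from Chebyshev polynomials, as in \cite{nisan,ahle}.

Section \ref{one} contains the results for model \eqref{model}. Section \ref{other} treats phases of higher degree, the two-parameter chirp and several components. Section \ref{conc} concludes. The algorithms are analyzed in Appendix A, and the lower bounds are proved in Appendix B.

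\section{One-Component Elementary Chirp Model}\label{one}

Algorithms may be randomized. They run on a random access machine with words of $O(\log N)$ bits, and reading one sample takes one step. Samples have modulus $N^{O(1)}$ and are supplied to $O(\log N)$ binary places. All numerical errors can be made smaller than any fixed power of $1/N$, and we do not display them. We write $|x|_\T$ for the distance from $x$ to the nearest integer.

We use two descriptions of the noise. In both, $\rho\in[1/N,1]$ is known.

\begin{assumption}\label{a1}
The noise satisfies $\|\epsilon\|^2\le2$ and $\sup_\beta|F_\epsilon(\beta)|\le\sqrt\rho/20$.
\end{assumption}

\begin{assumption}\label{a2}
For a fixed $K>0$, the noise is $\epsilon=g+\xi$. Here the $g(t)$ are i.i.d.\ circular complex normal with variance one, and $\xi$ is an unknown deterministic vector with
\[
\|\xi\|^2\le(\log N)^{-K},\qquad \sup_\beta|F_\xi(\beta)|^2\le\rho\,(\log N)^{-K}.
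\]
\end{assumption}

If $N\rho/\log N\to\infty$, then Assumption \ref{a2} implies Assumption \ref{a1} with probability tending to one. Indeed, each $I_g(\beta)$ is a standard exponential variable. A union bound over $8N^2$ grid points and Bernstein's inequality for trigonometric polynomials then give $\sup I_g=O_P(\log N)$.

\subsection{Fast Maximization of the Periodogram-Type Function}

Part (a) of the first theorem is the usual grid search, carried out by FFT. Part (b) is faster as soon as the peak of interest is polynomially higher than the average of $I_y$.

\begin{theorem}\label{t1}
Fix $C>0$ and $0<\eta<1$, and let $y$ be any vector with $\|y\|\le3$.

(a) In time $N^2(\log N)^{O(1)}$ one can find $\tilde\beta$ with $|F_y(\tilde\beta)|^2\ge\max|F_y|^2-N^{-C}$.

(b) Given $\rho\in[1/N,1]$, in time $\rho^{-2}N^{o(1)}$ one can find $\tilde\beta$ such that, with probability at least $1-1/N$,
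\[
|F_y(\tilde\beta)|^2\ge(1-\eta)\max_\beta|F_y(\beta)|^2-\eta\rho .
\]
\end{theorem}
\textit{Proof} See subsection A.2.

\begin{theorem}\label{t2}
Suppose that Assumption \ref{a1} holds and that $N$ is large.

(a) If $\rho\le|A^0|^2\le1$, then every LSE satisfies $|\hat\beta-\beta^0|_\T\le2/N^2$.

(b) There is an algorithm running in time $\rho^{-2}N^{o(1)}$ which, with probability at least $1-1/N$, decides between $A^0=0$ and $\rho\le|A^0|^2\le1$, and in the second case returns $\tilde\beta$ with $|\tilde\beta-\beta^0|_\T\le2/N^2$.

(c) In the second case, $N(\log N)^{O(1)}$ further operations give a point at which $|F_y|^2$ is within $N^{-C}$ of its global maximum, for any fixed $C$.
\end{theorem}
\textit{Proof} See subsection A.2.

\medskip\noindent
Thus the LSE itself is available in time $N^{1+o(1)}$ whenever Assumption \ref{a1} holds with $\rho\ge N^{-1/2}$. In this range no efficiency needs to be given up for speed.

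\subsection{Lower Bounds}

A $k$-CNF formula is a conjunction of clauses with at most $k$ literals each. We use SETH in its randomized form.

\begin{assumption}[SETH]\label{a3}
For every $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm decides the satisfiability of $k$-CNF formulas in $n$ variables in time $O(2^{(1-\delta)n})$.
\end{assumption}

The next theorem is our main result. It shows that the exponent in Theorem \ref{t2}(b) is optimal at every polynomially small SNR above the statistical threshold.

\begin{theorem}\label{t3}
Suppose that Assumption \ref{a3} holds, and fix $K,\delta>0$ and $0<s\le1$. Let $\rho=\rho_N=N^{-s+o(1)}$ be computable in time $N^{o(1)}$, with $N\rho/\log N\to\infty$. Then no algorithm running in time $O(N^{2s-\delta})$ performs either of the following tasks with probability at least $2/3$, for all large $N$, all $\beta^0$, and all $\xi$ allowed by Assumption \ref{a2}:

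(a) given that $A^0=\sqrt\rho$, return $\tilde\beta$ with $|\tilde\beta-\beta^0|_\T\le2/N^2$;

(b) decide between $A^0=0$ and $A^0=\sqrt\rho$.
\end{theorem}
\textit{Proof} See subsection B.3.

\medskip\noindent
For example, take $\rho=(\log N)^a/N$ with $1<a<K$. Then $\sup I_\xi\to0$, whereas each ordinate of $I_g$ has mean one. The perturbation changes $\sqrt{I_y}$ by $o(1)$ uniformly, and the LSE finds the rate. Nevertheless, under SETH, no algorithm finds it in time $O(N^{2-\delta})$.

For arbitrary data we obtain a strong inapproximability statement, which matches Theorem \ref{t1}(a).

\begin{theorem}\label{t4}
Suppose that Assumption \ref{a3} holds, and let $\delta>0$. No algorithm running in time $O(N^{2-\delta})$ returns, for every data vector $y$ and with probability at least $2/3$, a point $\tilde\beta$ with
\[
I_y(\tilde\beta)\ge\exp\bigl(-(\log N)^{1/5}\bigr)\max_\beta I_y(\beta).
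\]
\end{theorem}
\textit{Proof} See subsection B.3.

\subsection{Outline of the Reduction}

Let $m$ be a product of many small coprime prime powers $Q_j$, with $m$ a little smaller than $1/\rho$. A rate $\beta=\sum_jx_j/Q_j^2$ stores one block $x_j$ of Boolean variables for each $j$, and almost $2\log_2m$ variables in all. If $Q_j$ divides $t$, then $e(\beta t^2)$ does not depend on $x_j$. So a block of almost $2\log_2Q_j$ variables is switched off at the price of only one factor $Q_j$ in the time index. A function of a few blocks can therefore be written into $F_y$ using times $t\le m^{1+o(1)}$. Summing such functions, we write into $F_y$ a low-degree polynomial that equals one at a satisfying assignment and is tiny elsewhere. The main work is to control $F_y$ at all the other real values of $\beta$.

\medskip\noindent\textbf{Remark:} The resulting perturbation $\xi$ depends on $\beta^0$ and is impulsive. It cancels the chirp at most time points and replaces it by large values on a thin set. It is negligible in average power and in the periodogram, but it is not bounded.

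\section{Other Chirp Models}\label{other}

\subsection{Phases of Higher Degree}

Fix an integer $\nu\ge2$, and replace $t^2$ by $t^\nu$ in \eqref{model} and \eqref{defF}. The natural grid now has $N^\nu$ points, and under SETH its size gives the right worst-case exponent for every $\nu$.

\begin{theorem}\label{t5}
For the phase $\beta t^\nu$, Theorem \ref{t1}(a) holds with time $N^\nu(\log N)^{O(1)}$. Under Assumption \ref{a3}, Theorem \ref{t3} holds with time $O(N^{\nu s-\delta})$ and accuracy $2/N^\nu$, and Theorem \ref{t4} holds with time $O(N^{\nu-\delta})$.
\end{theorem}
\textit{Proof} See subsections A.2 and B.3.

\subsection{The Two-Parameter Chirp Model}

The LSE for the model $y(t)=A^0e(\alpha^0t+\beta^0t^2)+\epsilon(t)$ maximizes
\[
S_y(\alpha,\beta)=\Bigl|\sum_{t=1}^Ny(t)e(-\alpha t-\beta t^2)\Bigr|.
\]

\begin{theorem}\label{t6}
Suppose that Assumption \ref{a3} holds, and let $\delta>0$. No algorithm running in time $O(N^{2-\delta})$ returns, for every data vector $y$ and with probability at least $2/3$, a pair with $S_y(\tilde\alpha,\tilde\beta)\ge(1-N^{-11})\max S_y$.
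\end{theorem}
\textit{Proof} See subsection B.3.

\medskip\noindent
This separates the usual chirp model from the sinusoidal model. We do not claim that it is tight, since the natural grid here has $N^3$ points.

\subsection{Multiple-Component Elementary Chirp Model}

The sequential procedure of \cite{mittal} fits one component, subtracts it and repeats. The norm of the residual never increases. So if $\|y\|\le3$, Theorem \ref{t1}(b) applies at every step. With probability at least $1-1/N$, a step of cost $(N+\rho^{-2})N^{o(1)}$ lowers the residual sum of squares by at least $1-\eta$ times the best possible amount, less $\eta\rho N$.

Conversely, the reduction behind Theorem \ref{t3}(a) may add $p-1$ known chirps to its data and test each of the $p$ rates returned. So for every fixed $p$, the same conditional lower bound applies to estimating all $p$ rates when the weakest component has power $\rho$.

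\section{Conclusion}\label{conc}

Under SETH, the $N^2$-point search for the LSE of an elementary chirp is optimal in the worst case, up to a factor $N^{o(1)}$. For slightly perturbed white noise, the time needed at a polynomially small SNR $\rho$ above the statistical threshold is $\rho^{-2}$, up to the same factor. The trade-off between time and efficiency seen in \cite{mittal} thus disappears for $\rho\ge N^{-1/2}$. For polynomially weaker signals, under SETH, superlinear time is unavoidable for any method that tolerates such perturbations.

The results are asymptotic, and we make no claim about the speed of our algorithm at moderate sample sizes. Two questions remain open: whether $\rho^{-2}$ is also necessary for bounded or purely i.i.d.\ noise, and whether the two-parameter LSE needs cubic time.

\section*{Appendix A}

Throughout the appendices, $\nu\ge2$ is fixed and $F_x$ is defined with $t^\nu$ in place of $t^2$. The letters $c,C$ denote positive constants that may depend on the fixed parameters.

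\subsection*{A.1}\textbf{Exponential sums with periodic weights}

For a periodic function $G$ on $\Z$ and a rational number $r$, let $\M(G,r)$ be the mean value of the periodic function $G(t)e(-rt^\nu)$. Let $\|G\|_1$ be the mean value of $|G|$, let $\one$ be the constant function, and put $J(u)=\int_0^1e(-ux^\nu)\,dx$. We use the following classical facts; see \cite[Chapters 2 and 4]{vaughan}.
\begin{itemize}
\item[(F1)] (Weyl's inequality.) Let $f$ be a real polynomial of degree $\nu$ with leading coefficient $\alpha$, and let $|\alpha-a/q|\le q^{-2}$ with $(a,q)=1$. Then for every $\varepsilon>0$,
\[
\Bigl|\sum_{j=1}^Xe(f(j))\Bigr|\le C_\varepsilon X^{1+\varepsilon}\bigl(q^{-1}+X^{-1}+qX^{-\nu}\bigr)^{2^{1-\nu}}.
\]
\item[(F2)] If $r$ has reduced denominator $q$, then $|\M(\one,r)|\le Cq^{-1/\nu}$. If $q$ is prime, then $|\M(\one,r)|\le(\nu-1)q^{-1/2}$. If $\nu=2$ and $q\ge2$, then $|\M(\one,r)|\le2^{-1/2}$.
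\item[(F3)] $|J(u)|\le\min(1,C|u|^{-1/\nu})$, and $|J(u)|\le(2/(\pi|u|))^{1/2}$ if $\nu=2$. This follows by integrating by parts away from $x=0$.
\end{itemize}

Given a positive integer $m$, put $H=N/m$. We call $(r,u)$ an \emph{$m$-approximation} of $\beta$ if $\beta=r+uN^{-\nu}$, $|u|\le H^{1/4}$, and $m^\nu r$ is a rational number with denominator at most $H^{1/4}$.

\begin{lemma}\label{l1}
Let $H$ be large, and let $d$ divide $m$ with $d^{\nu^2}\le H^{1/10}$. Suppose that $G$ is supported on the multiples of $m/d$ and has period $M=md^{\nu-1}$.

(a) If $(r,u)$ is an $m$-approximation of $\beta$, then $F_G(\beta)=J(u)\M(G,r)+O(\|G\|_1H^{-c})$.

(b) If $\beta$ has no $m$-approximation, then $F_G(\beta)=O(\|G\|_1H^{-c})$.

The constants depend only on $\nu$.
\end{lemma}
\textit{Proof:} (a) Write $m^\nu r=a/q$ with $q\le H^{1/4}$. For $t=(m/d)t'$ we have $rt^\nu=at'^\nu/(qd^\nu)$. Hence $G(t)e(-rt^\nu)$ has period $qM$, and its sum over $1\le t\le x$ is $x\M(G,r)+O(qM\|G\|_1)$. Partial summation against $e(-u(t/N)^\nu)$ gives the main term, with an error
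\[
O\bigl((1+|u|)qM\|G\|_1/N\bigr)=O\bigl(\|G\|_1d^{\nu-1}H^{-1/2}\bigr)=O(\|G\|_1H^{-2/5}).
\]

(b) Split the sum into residue classes modulo $M$. Each class has $X=N/M+O(1)$ terms, and $H^{9/10}\le N/M\le H$. On each class the phase is a polynomial with leading coefficient $\alpha=-\beta M^\nu$. By Dirichlet's theorem there is a reduced fraction $a/q$ with $q\le X^{\nu-1/8}$ and $|\alpha-a/q|\le q^{-1}X^{1/8-\nu}$.

Suppose that $q\le X^{1/8}$, and put $r=-a/(qM^\nu)$. Then $\beta=r+uN^{-\nu}$ with $|u|\le2X^{1/8}\le H^{1/4}$, and the denominator of $m^\nu r$ is at most $qd^{\nu(\nu-1)}\le H^{1/4}$. This is excluded by hypothesis. So $q>X^{1/8}$, and (F1) bounds the exponential sum over the class by $O(X^{1-c})$. Summing over the classes with the weights $|G|/N$ proves (b). \hfill$\square$

\subsection*{A.2}\textbf{Proofs of the results on algorithms}

The next lemma is a standard form of the sparse Fourier transform \cite{gms,hikp}. We include a proof of the version that we need.

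\begin{lemma}\label{l2}
Let $P$ be prime and let $z(l)=\sum_{b\bmod P}f(b)e(bl/P)$, where $\sum_b|f(b)|^2\le E$. Given $E$ and $\kappa>0$, one can find, with probability at least $1-1/P$, the list of non-zero values of a function $\tilde f$ with $\max_b|\tilde f(b)-f(b)|\le\kappa$. This takes $(1+E/\kappa^2)(\log P)^{O(1)}$ operations and evaluations of $z$.
\end{lemma}
\textit{Proof:} Let $W=\lceil C_1(1+E/\kappa^2)\rceil$, where $C_1$ is a large constant. If $W\ge P$, use a full FFT. Otherwise put $\mathcal D(x)=W^{-1}\sum_{l=0}^{W-1}e(lx)$. For residues $\sigma\ne0$ and $\tau$ modulo $P$, one FFT gives all the $4W$ numbers
\[
B_{\sigma,\tau}(j)=\frac1W\sum_{l=0}^{W-1}z(\tau+\sigma l)\,e\Bigl(-\frac{jl}{4W}\Bigr)=\sum_bf(b)\,e\Bigl(\frac{b\tau}P\Bigr)\mathcal D\Bigl(\frac{b\sigma}P-\frac j{4W}\Bigr).
\]
Fix $b_0$. Choose $j_0$ so that $x_0=b_0\sigma/P-j_0/(4W)$ satisfies $|x_0|_\T\le1/(8W)$. Then $|\mathcal D(x_0)|\ge0.9$, and
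\[
B_{\sigma,\tau}(j_0)=f(b_0)e(b_0\tau/P)\mathcal D(x_0)+\Delta,
\]
where $\Delta$ collects the terms with $b\ne b_0$. Let $\sigma$ and $\tau$ be independent and uniform. For $b\ne b_0$ the residue $(b-b_0)\sigma$ is uniform among the non-zero residues, and $|\mathcal D(x+x_0)|\le C/(1+W|x|_\T)$. By orthogonality in $\tau$, the mean of $|\Delta|^2$ is at most $CE/W$. So if $C_1$ is large, then with probability at least $0.9$ the value $\sigma$ is \emph{good} for $b_0$, meaning that $\Pr_\tau(|\Delta|>\kappa/100)\le0.1$.

Suppose that $|f(b_0)|>\kappa$ and that $\sigma$ is good. For each integer $a$ with $0\le a\le\lceil\log_2P\rceil$, the ratio $B_{\sigma,\tau+2^a}(j_0)/B_{\sigma,\tau}(j_0)$ is within $0.03$ of $e(2^ab_0/P)$ with probability at least $0.8$. Take medians of the real and imaginary parts over $O(\log P)$ values of $\tau$. With probability $1-P^{-3}$ this gives all the numbers $e(2^ab_0/P)$ to within $0.05$, and they determine $b_0$ by successive halving. Do this for every $j$ and for $O(\log P)$ independent values of $\sigma$. With probability at least $1-1/(2P)$, the resulting $O(W\log P)$ candidates include every $b$ with $|f(b)|>\kappa$.

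Finally, for a candidate $b_0$ and a fresh pair $(\sigma,\tau)$, the number $B_{\sigma,\tau}(j_0)e(-b_0\tau/P)/\mathcal D(x_0)$ is within $\kappa/90$ of $f(b_0)$ with probability at least $0.8$. Medians over $O(\log P)$ pairs, shared by all the candidates, define $\tilde f$ on the list. Put $\tilde f=0$ elsewhere. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem \ref{t1}(a), for every $\nu$}: For any $\beta_1$ and $|u|\le4$,
\begin{equation}\label{taylor}
F_y(\beta_1+uN^{-\nu})=\sum_{j\ge0}\frac{(-2\pi iu)^j}{j!}\cdot\frac1N\sum_{t=1}^Ny(t)\Bigl(\frac tN\Bigr)^{\nu j}e(-\beta_1t^\nu).
\end{equation}
The first $O(\log N)$ terms give accuracy $N^{-C-1}$. For each $j$, one FFT of length $N^\nu$ gives the coefficient at all the points $\beta_1\in N^{-\nu}\Z$. At each point it remains to maximize a real polynomial in $u$ of degree $O(\log N)$, namely the squared modulus of the truncated series. Root isolation for its derivative does this in time $(\log N)^{O(1)}$. \hfill$\square$

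\medskip\noindent\textit{Proof of Theorem \ref{t1}(b)}: Here $\nu=2$. Choose a prime $P$ between $8N^2/\eta$ and $16N^2/\eta$. Bernstein's inequality $|F_y'|\le2\pi N^2\sup|F_y|$ gives
\begin{equation}\label{grid}
\max_b|F_y(b/P)|^2\ge(1-\pi N^2/P)^2\max_\beta|F_y(\beta)|^2\ge(1-\eta)\max_\beta|F_y(\beta)|^2 .
\end{equation}
Put $f(b)=|F_y(b/P)|^2-\|y\|^2/N$. Then
\[
f(b)=\sum_{0<|l|<N^2}\Gamma(l)e(-bl/P),\qquad \Gamma(l)=\frac1{N^2}\sum_{t^2-t'^2=l}y(t)\overline{y(t')}.
\]
Since $P>2N^2$, the function $z$ of Lemma \ref{l2} equals $P\,\Gamma(l)$ for $0<|l|<N^2$ and vanishes at the other residues.

A solution of $t^2-t'^2=l\ne0$ is determined by the divisor $t+t'$ of $l$. So there are at most $d^*=N^{o(1)}$ solutions, by the divisor bound. This has two consequences. First, by Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_bf(b)^2=P\sum_{l\ne0}|\Gamma(l)|^2\le\frac{Pd^*\|y\|^4}{N^2}=N^{o(1)}.
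\]
Second, $z(l)$ can be evaluated by factoring $l$ and listing its divisors. Dixon's algorithm \cite{dixon} factors $l$ in expected time $\exp(O(\sqrt{\log N\log\log N}))$. With restarts, an evaluation takes time $N^{o(1)}$ and fails with probability at most $N^{-10}$.

Apply Lemma \ref{l2} with $\kappa=\eta\rho/2$, replace $\tilde f$ by its real part, and let $\tilde b$ maximize $\tilde f$. Then $f(\tilde b)\ge\max f-\eta\rho$. By \eqref{grid}, the point $\tilde\beta=\tilde b/P$ has the required property. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem \ref{t2}}: We first show that $|F_\one(\theta)|\le3/4$ when $|\theta|_\T>2/N^2$. Apply Lemma \ref{l1} with $m=d=1$. It is enough to bound $|J(u)\M(\one,r)|$. If $r$ is not an integer, it is at most $2^{-1/2}$ by (F2). If $r$ is an integer, then $|u|>2$ and it is at most $\pi^{-1/2}$ by (F3).

Now $F_y(\beta)=A^0F_\one(\beta-\beta^0)+F_\epsilon(\beta)$. If $|A^0|^2\ge\rho$, it follows that
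\[
|F_y(\beta^0)|^2\ge0.9|A^0|^2,\qquad |F_y(\beta)|^2\le0.64|A^0|^2\quad\text{for }|\beta-\beta^0|_\T>2/N^2 .
\]
This proves (a). We have $\|y\|\le3$, so Theorem \ref{t1}(b) with $\eta=1/10$ returns a point with $|F_y(\tilde\beta)|^2\ge0.71|A^0|^2$. This point lies within $2/N^2$ of $\beta^0$.

For detection use $\tilde f(\tilde b)$. If $A^0=0$, it is at most $\rho/400+\rho/20$. Otherwise, Parseval's identity gives $\|\epsilon\|^2/N=\int_0^1|F_\epsilon|^2\le\rho/400$, and hence
\[
\tilde f(\tilde b)\ge0.81|A^0|^2-\|y\|^2/N-\rho/20\ge0.7\rho .
\]
So the threshold $\rho/2$ separates the two cases, which proves (b). For (c), the LSE is within $4/N^2$ of $\tilde\beta$, and it suffices to use \eqref{taylor} at the single point $\beta_1=\tilde\beta$. \hfill$\square$

\section*{Appendix B}

\subsection*{B.1}\textbf{Encoding one block of variables}

Let $\ell>\nu$ be a prime and let $Q=\ell^h$. Let $w$ be an integer with $\sqrt\ell\le2^w\le Q^\nu/\ell$, and put $\mathcal A=\{0,\dots,2^w-1\}$. Define
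\[
U(t)=\begin{cases}\ell/(\ell-1),&\ell\nmid t,\\0,&\ell\mid t,\end{cases}\qquad
Z(t)=\begin{cases}Q,&Q\mid t,\\0,&Q\nmid t.\end{cases}
\]
For $a\in\mathcal A$ put
\[
\chi_a(t)=U(t)e(at^\nu/Q^\nu),\qquad \phi_a=\chi_a+2^{-w}\Bigl(Z-\sum_{a'\in\mathcal A}\chi_{a'}\Bigr).
\]
Each $\phi_a$ has period $Q^\nu$. If $f$ is a function on $\mathcal A$ with average $\bar f$, then
\begin{equation}\label{local}
\sum_af(a)\phi_a=\bar fZ+\sum_a(f(a)-\bar f)\chi_a .
\end{equation}
In particular $\sum_a\phi_a=Z$, which has the much shorter period $Q$. If $0\le f\le1$, then \eqref{local} is bounded in modulus by $3Q^\nu$.

\begin{lemma}\label{l3}
Let $r$ be a rational number whose denominator is a power of $\ell$.

(a) If $r\equiv a/Q^\nu\pmod1$ with $a\in\mathcal A$, then $\M(\phi_a,r)=1$, and $\M(\phi_{a'},r)=0$ for $a'\ne a$.

(b) If $r\not\equiv a/Q^\nu\pmod1$, then $|\M(\phi_a,r)|\le C\ell^{-1/2}$.

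(c) In all cases, $\sum_{a\in\mathcal A}|\M(\phi_a,r)|\le1+C\ell^{-1/2}$.

The constants depend only on $\nu$.
\end{lemma}
\textit{Proof:} Consider $\M(U,r')$, where $r'$ has reduced denominator $\ell^j$. It equals $1$ if $j=0$, and it is $O(\ell^{-1/2})$ if $j=1$, by (F2). If $j\ge2$ it vanishes. To see this, replace $t$ by $t+\ell^{j-1}x$. This preserves $U$ and multiplies $e(-r't^\nu)$ by $e(-r'\ell^{j-1}\nu t^{\nu-1}x)$, whose average over $x$ modulo $\ell$ is zero when $\ell\nmid t$.

Put $\kappa_a=\M(\chi_a,r)=\M(U,r-a/Q^\nu)$. If $\kappa_a$ and $\kappa_{a'}$ are both non-zero, then $a\equiv a'$ modulo $Q^\nu/\ell$, and so $a=a'$. Thus the sum $\kappa=\sum_a\kappa_a$ has at most one non-zero term. Also $\zeta=\M(Z,r)=\M(\one,Q^\nu r)$ has modulus at most one, and
\[
\M(\phi_a,r)=\kappa_a+2^{-w}(\zeta-\kappa).
\]
In case (a) we have $\kappa_a=\kappa=\zeta=1$, which proves (a), and also (c) for such $r$. In case (b) we have $\kappa_a=O(\ell^{-1/2})$ and $2^{-w}\le\ell^{-1/2}$. Finally, if (a) holds for no $a$, then $\kappa=O(\ell^{-1/2})$, and the sum in (c) is at most $|\kappa|+|\zeta-\kappa|\le1+2|\kappa|$. \hfill$\square$

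\subsection*{B.2}\textbf{Encoding a polynomial}

Fix integers $h\ge1$ and $B\ge4$, and let $n$ be large. Put
\[
w=\lfloor(\nu h-1)B\log_2n\rfloor,\qquad R=\lceil n/w\rceil .
\]
Choose primes $n^B\le\ell_1<\dots<\ell_R\le2n^B$, and put $Q_j=\ell_j^h$ and $m=Q_1\cdots Q_R$. Then
\begin{equation}\label{sizem}
\log_2m=(1+o(1))\frac{hn}{\nu h-1}.
\end{equation}
Subsection B.1 applies to each $\ell_j$ and gives functions $\phi_{j,a}$ and $Z_j$. We read a point $x\in\{0,1\}^{Rw}$ as a list of $R$ integers $x_j\in\mathcal A$, and attach to it the rate
\[
\beta_x=\sum_{j=1}^Rx_j/Q_j^\nu\in m^{-\nu}\Z .
\]
The point $x$ is recovered from $\beta_x$ modulo one by partial fractions. For a real function $\psi$ on $\{0,1\}^{Rw}$, define the signal
\begin{equation}\label{defY}
Y(t)=\sum_x\psi(x)\prod_{j=1}^R\phi_{j,x_j}(t).
\end{equation}

\begin{lemma}\label{l4}
Let $\psi$ be a polynomial in the $Rw$ bits, of degree at most $n^{4/5}$, whose coefficients have absolute sum at most $2^{n^{4/5}}$. Suppose that $2^{c_1n}m\le N\le2^{c_2n}$ for fixed $c_1,c_2>0$.

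(a) Given the coefficients of $\psi$, each $Y(t)$ with $t\le N$ can be computed in time $2^{o(n)}$. Moreover $\sum_{t\le N}|Y(t)|\le2^{o(n)}N$ and $\|Y\|^2\le2^{o(n)}m$.

(b) $\sup_\beta|F_Y(\beta)|=(1+O(n^{1-B/2}))\max|\psi|+O(2^{-cn})$.

(c) Suppose that $\psi(x^0)=1$ and $|\psi(x)|\le n^{-B}$ for $x\ne x^0$. Put $v(t)=e(\beta_{x^0}t^\nu)$. Then
\[
\sup_\beta|F_{Y-v}(\beta)|=O(n^{-B/\nu}).
\]
\end{lemma}
\textit{Proof:} (a) Write $\psi=\sum_\mu c_\mu\mu$ as a combination of at most $(Rw+1)^{n^{4/5}}=2^{o(n)}$ monomials, and correspondingly $Y=\sum_\mu c_\mu Y_\mu$. A monomial has the form $\mu(x)=\prod_{j\in S}f_j(x_j)$, where $|S|\le n^{4/5}$ and each $f_j$ takes the values $0$ and $1$. By \eqref{local},
\[
Y_\mu=\prod_{j\notin S}Z_j\cdot\prod_{j\in S}\Bigl(\sum_af_j(a)\phi_{j,a}\Bigr).
\]
This can be evaluated in time $n^{O(1)}$, because $2^w=n^{O(1)}$.

Put $d=\prod_{j\in S}Q_j=2^{o(n)}$. Then $Y_\mu$ is supported on the multiples of $m/d$, has period $md^{\nu-1}$, and satisfies $|Y_\mu|\le(m/d)3^{|S|}d^\nu\le md^\nu$. So both $\|Y_\mu\|_1$ and $N^{-1}\sum_{t\le N}|Y_\mu(t)|$ are at most $d^{\nu+1}$. Summing over $\mu$ gives $\max|Y|\le2^{o(n)}m$ and $\sum_{t\le N}|Y(t)|\le2^{o(n)}N$, and (a) follows.

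\smallskip
(b) We have $H=N/m\ge2^{c_1n}$, so Lemma \ref{l1} applies to every $Y_\mu$. The notion of $m$-approximation does not depend on $d$. Summing over $\mu$, we obtain
\begin{equation}\label{transfer}
F_Y(\beta)=\begin{cases}J(u)\M(Y,r)+O(2^{-cn}),&\text{if $(r,u)$ is an $m$-approximation of $\beta$},\\ O(2^{-cn}),&\text{if $\beta$ has none}.\end{cases}
\end{equation}

To evaluate $\M(Y,r)$ we return to \eqref{defY}. Write $r=r_0+r_1+\dots+r_R$, where the denominator of $r_j$ is a power of $\ell_j$ for $j\ge1$, and that of $r_0$ is coprime to $m$. By the Chinese remainder theorem,
\begin{equation}\label{crt}
\M(Y,r)=\M(\one,r_0)\sum_x\psi(x)\prod_{j=1}^R\M(\phi_{j,x_j},r_j).
\end{equation}
By Lemma \ref{l3}(c),
\begin{equation}\label{l1norm}
\sum_x\prod_{j=1}^R|\M(\phi_{j,x_j},r_j)|\le(1+Cn^{-B/2})^R=1+O(n^{1-B/2}).
\end{equation}
Together with \eqref{transfer}, this gives the upper bound in (b). For the lower bound, Lemma \ref{l3}(a) gives $\M(Y,\beta_x)=\psi(x)$, and $(\beta_x,0)$ is an $m$-approximation of $\beta_x$.

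\smallskip
(c) Put $Y'=Y\bar v$. We must bound $F_{Y'}(\theta)-F_\one(\theta)$ for all $\theta$. Since $m^\nu\beta_{x^0}$ is an integer, $(r,u)$ is an $m$-approximation of $\theta$ if and only if $(\beta_{x^0}+r,u)$ is one of $\beta_{x^0}+\theta$. So \eqref{transfer} also holds for $Y'$.

Apply \eqref{crt} to $\M(Y',r)=\M(Y,\beta_{x^0}+r)$. By \eqref{l1norm}, the terms with $x\ne x^0$ contribute $O(n^{-B})$ in total. By Lemma \ref{l3}(a) and (b), the $j$th factor of the term $x^0$ equals one if $r_j$ is an integer, and is $O(n^{-B/2})$ otherwise. Hence, if $q$ is the reduced denominator of $r$,
\begin{equation}\label{MY}
\M(Y',r)=\begin{cases}\M(\one,r)+O(n^{-B}),&(q,m)=1,\\ O(n^{-B/2}),&(q,m)>1.\end{cases}
\end{equation}
We distinguish two cases.

\emph{Case 1:} $\theta=r+uN^{-\nu}$ for some rational $r$ with denominator $q<n^B$ and some $|u|\le H^{1/4}$. Then $(q,m)=1$, and $(r,u)$ is both an $m$-approximation and a $1$-approximation of $\theta$. By \eqref{transfer}, \eqref{MY} and Lemma \ref{l1}(a) with $m=d=1$, both $F_{Y'}(\theta)$ and $F_\one(\theta)$ equal $J(u)\M(\one,r)+O(n^{-B})$.

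\emph{Case 2:} there is no such representation. We show that both sums are $O(n^{-B/\nu})$. In any $m$-approximation of $\theta$, the denominator of $r$ is at least $n^B$. So \eqref{transfer}, \eqref{MY} and (F2) give the bound for $F_{Y'}(\theta)$. In any $1$-approximation of $\theta$, either the denominator of $r$ is at least $n^B$, or $|u|>H^{1/4}$. So Lemma \ref{l1} with $m=d=1$, together with (F2) and (F3), gives the bound for $F_\one(\theta)$. \hfill$\square$

\subsection*{B.3}\textbf{Proofs of the lower bounds}

We prove Theorems \ref{t3} and \ref{t4} for general $\nu$, which also completes the proof of Theorem \ref{t5}. Two published results are needed.
\begin{itemize}
\item \emph{Isolation} \cite{cikp}. Let $s_k$ be the infimum of all $a$ such that satisfiability of $k$-CNF formulas can be decided in randomized time $O(2^{an})$. Let $\sigma_k$ be the same infimum for formulas promised to have at most one satisfying assignment. Then $\lim_ks_k=\lim_k\sigma_k$.
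\item \emph{Sparsification} \cite{ipz}. For every $k$ and $a>0$ there is a $c_0$ with the following property. In time $2^{an}n^{O(1)}$, any $k$-CNF formula in $n$ variables can be written as a disjunction of at most $2^{an}$ $k$-CNF formulas in the same variables, each with at most $c_0n$ clauses.
\end{itemize}
Call a $k$-CNF formula \emph{simple} if it has at most $c_0n$ clauses and at most one satisfying assignment. Sparsification preserves the second property, and error probabilities can be reduced by repetition. So Assumption \ref{a3} is contradicted if simple formulas can be decided in randomized time $O(2^{(1-\delta')n})$, for some $\delta'>0$ that does not depend on $k$ and $c_0$.

\medskip\noindent\textit{The polynomial.} Let $\Phi$ be a simple formula. Add $Rw-n$ variables and force them to zero by unit clauses. There are then at most $L=(c_0+1)n$ clauses. Let $V(x)$ be the number of clauses violated by $x$. It is a polynomial of degree at most $k$ whose coefficients have absolute sum at most $2^kL$. Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil n^{3/4}\rceil$, and put
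\[
\psi(x)=T_D\Bigl(\frac{L+1-2V(x)}{L-1}\Bigr)\Big/\,T_D\Bigl(\frac{L+1}{L-1}\Bigr).
\]
Then $\psi=1$ at a satisfying assignment. At every other point the numerator has modulus at most one, and so
\begin{equation}\label{cheb}
|\psi(x)|\le2\Bigl(\frac{\sqrt L-1}{\sqrt L+1}\Bigr)^D\le\exp(-cn^{1/4}).
\end{equation}
The coefficients of $T_D$ have absolute sum at most $3^D$. Hence $\psi$ has degree at most $kD$ and coefficient sum $2^{O(D)}$, and its coefficients can be computed in time $2^{o(n)}$. For large $n$ it satisfies the hypotheses of Lemma \ref{l4}.

\medskip\noindent\textit{The parameters.} Let $s$ and $\delta$ be given. We may assume that $\delta<\min(1,\nu s)$. Choose $\gamma>0$, and then $h$, so that
\[
(1+2\gamma)\Bigl(1-\frac\delta{\nu s}\Bigr)=:1-2\delta'<1,\qquad \frac{\nu h}{\nu h-1}\le1+\gamma .
\]
Put $N=2^{\lceil(1+2\gamma)n/(\nu s)\rceil}$. By \eqref{sizem}, $m\le2^{(1+\gamma+o(1))n/\nu}$. So for large $n$, and for $\rho=N^{-s+o(1)}$,
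\begin{equation}\label{params}
N/m\ge2^{\gamma n/(2\nu)},\qquad \rho m\le2^{-\gamma n/(2\nu)},\qquad N^{\nu s-\delta}2^{o(n)}\le2^{(1-\delta')n}.
\end{equation}
Note that $\delta'$ does not depend on $k$ or $c_0$, and that $\log N$ is of order $n$. Let $Y$ be the signal \eqref{defY}. By \eqref{cheb} and Lemma \ref{l4},
\begin{equation}\label{dich}
\begin{aligned}
\sup|F_Y|&\le\exp(-cn^{1/4})&&\text{if $\Phi$ is unsatisfiable},\\
\sup|F_{Y-v}|&=O(n^{-B/\nu})&&\text{if $x^0$ satisfies $\Phi$ and $v(t)=e(\beta_{x^0}t^\nu)$}.
\end{aligned}
\end{equation}

\medskip\noindent\textit{Proof of Theorem \ref{t3}}: Take $B\ge4$ with $2B/\nu>K$. Suppose that an algorithm performs task (a) or (b) in time $O(N^{\nu s-\delta})$. Run it on the data
\[
y=\sqrt\rho\,Y+g,
\]
generating each sample when it is first read and storing it. Stop the algorithm if it exceeds its time bound. By Lemma \ref{l4}(a) and \eqref{params}, this takes time $O(2^{(1-\delta')n})$.

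If $\Phi$ is unsatisfiable, the data follow the model with $A^0=0$ and $\xi=\sqrt\rho\,Y$. If $x^0$ satisfies $\Phi$, they follow the model with $A^0=\sqrt\rho$, $\beta^0=\beta_{x^0}$ and $\xi=\sqrt\rho\,(Y-v)$. In both cases Lemma \ref{l4}(a), \eqref{params} and \eqref{dich} give
\[
\|\xi\|^2\le2\rho(\|Y\|^2+1)\le2^{-cn},\qquad \sup|F_\xi|^2=O(\rho\,n^{-2B/\nu}).
\]
So Assumption \ref{a2} holds for large $n$.

An algorithm for task (b) therefore decides whether $\Phi$ is satisfiable. Given an algorithm for task (a), round its output to the nearest multiple of $m^{-\nu}$. Since $2N^{-\nu}<m^{-\nu}/2$, in the satisfiable case this yields $\beta_{x^0}$ with probability at least $2/3$. Decode the assignment, and accept only if it satisfies $\Phi$. Either way, Assumption \ref{a3} is contradicted. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem \ref{t4}}: Take $s=1$ and $B=4$. Run the supposed algorithm on $y=Y$, and evaluate $F_Y(\tilde\beta)$ directly. Since $N\le N^{\nu-\delta}$, the total time is $O(2^{(1-\delta')n})$. If $\Phi$ is satisfiable, then $F_Y(\beta_{x^0})=1+o(1)$ by \eqref{dich}. So with probability at least $2/3$,
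\[
|F_Y(\tilde\beta)|^2\ge\tfrac12\exp\bigl(-(\log N)^{1/5}\bigr).
\]
If $\Phi$ is unsatisfiable, then $|F_Y(\tilde\beta)|^2\le\exp(-cn^{1/4})$, which is smaller for large $n$. This contradicts Assumption \ref{a3}. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem \ref{t6}}: Take $\nu=2$, $s=1$, $B=4$ and $\Lambda=N^{10}$. A shift of the time index only reparametrizes $(\alpha,\beta)$, so we may index $N+2$ samples by $t=-1,0,\dots,N$. For $j=0,1,2,3$, start from the vector that equals $i^jY(t)$ for $t\ge1$ and zero otherwise, and add $\Lambda$ at $t=-1$ and at $t=1$. The objective for this vector is
\[
S_j(\alpha,\beta)=\Bigl|2\Lambda\cos(2\pi\alpha)e(-\beta)+i^j\sum_{t=1}^NY(t)e(-\alpha t-\beta t^2)\Bigr|,
\]
and $\sum_{t\le N}|Y(t)|\le N^2$ by Lemma \ref{l4}(a).

Suppose that $x^0$ satisfies $\Phi$. At $(0,\beta_{x^0})$ the sum over $t$ equals $(1+o(1))N$. For some $j$ the real part of $i^je(\beta_{x^0})$ is at least $2^{-1/2}$, and then $\max S_j\ge2\Lambda+N/2$.

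Suppose that $\Phi$ is unsatisfiable. Since $t+t^2$ is even, $S_j(\alpha+\frac12,\beta+\frac12)=S_j(\alpha,\beta)$, and we may assume that $|\alpha|\le1/4$. If $|\alpha|\ge N^{-3}$, then $2\Lambda(1-\cos2\pi\alpha)\ge16\Lambda\alpha^2>N^2$, so $S_j\le2\Lambda$. If $|\alpha|<N^{-3}$, then by \eqref{dich},
\[
S_j\le2\Lambda+N\sup|F_Y|+2\pi|\alpha|N\cdot N^2=2\Lambda+o(N).
\]

A relative error $N^{-11}$ changes $\max S_j$ by $O(1/N)$. So four runs of the supposed algorithm, each followed by a direct evaluation of $S_j$, decide $\Phi$ in time $O(2^{(1-\delta')n})$. This contradicts Assumption \ref{a3}. \hfill$\square$

\medskip\noindent\textbf{Remark:} SETH is not the only possible starting point. In Lemma \ref{l4}(b), take $\nu=2$ and $B=10$, and let $\psi$ count the satisfied clauses of a $3$-CNF formula with distinct clauses. Then $\max\psi=O(n^3)$, so $\sup|F_Y|=\max\psi+o(1)$. An algorithm that maximizes $I_y$ to relative accuracy $1/N$ in time $O(N^{2-\delta})$ would therefore also solve MAX-3-SAT in time $O(2^{(1-\delta')n})$.

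\end{document}
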